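# The mean-square cost of computing the Poisson gradient from common-noise Euler paths

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sun's certified normalizer for stochastic gradient Langevin averages estimates the gradient of a Poisson solution by a central difference of two Euler paths with the same Brownian increments. The known work bound is polynomial in $1/\epsilon$, with a model-dependent degree. We determine how far consistent retuning of this estimator can lower the degree, for root-mean-square error $\epsilon$ uniformly over a class of smooth observables and a large ball of states. Suppose the drift is smooth and weakly dissipative, its Jacobians have no common nontrivial invariant subspace, and the diffusion matrix is constant. Then the least work is $\epsilon^{-\chi+o(1)}$, where

$$\chi=\min_{0\le p\le2}\Big\{4-\frac p2+\frac{\Lambda(p)_+}{\gamma}\Big\},$$

$\Lambda$ is the moment Lyapunov function and $\gamma$ is the spectral gap. The upper bound $O(\epsilon^{-4}\log^3(1/\epsilon))$ needs no irreducibility and allows small state-dependent noise. A planar vortex drift attains $\chi=4$. In dimension one the possible exponents are exactly $[3,7/2)$, and the drifts of Sun's double-well example realize all of them. With the original finite-difference spacing, the best exponent is instead $3+\Lambda(2)_+/\gamma$, which in the double well is exponentially large in the inverse temperature.

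**Contents**

1 Introduction
2 Model and main results
3 Bias and the constraints on a tuning
4 Separation of two Euler paths
5 Transfer to the estimator
6 Examples and the range of the exponent
A Euler gradients and slow modes

## 1 Introduction

Consider a time average of stochastic gradient Langevin dynamics (SGLD), normalized by the root mean square of $\nabla f$ along the trajectory, where $f$ solves the Poisson equation of an approximating diffusion. Sun [Sun26] proves Gaussian tail asymptotics for this statistic and makes it computable. To estimate $\partial_if(x)$, two Euler paths start at $x\pm ue_i$ and receive the same Brownian increments. The difference of their integrated observables is then divided by $2u$.

The work needed for accuracy $\epsilon$ is bounded by a polynomial in $1/\epsilon$. Its degree grows with the ratio of the Lipschitz constant of the drift to the contraction rate [Sun26, (60)–(62)]. We ask how small this degree becomes when the spacing, step size, horizon and sample size are chosen optimally.

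The answer depends on how often the two paths separate. In a nonconvex model their distance can grow exponentially for a while, and rare separations can dominate the variance. A coarse spacing limits the damage, because the difference quotient saturates at order $1/u$. The bias permits $u$ to be as large as $\sqrt\epsilon$.

Theorem 2.2 shows that this spacing gives degree four, up to logarithms, for Sun's class of models. For constant diffusion matrices and irreducible drifts, Theorem 2.3 gives the optimal degree model by model, with matching upper and lower bounds. Degree four is attained in every dimension $d\ge2$, so the uniform degree cannot be improved. In a one-dimensional double well at low temperature, the optimal degree is just below $7/2$. With the spacing of [Sun26], the best degree in the same model is exponentially large.

The lower bounds concern this estimator and its mean-square error, which is the quantity controlled in [Sun26] before medians are taken. They do not cover other estimators, or guarantees stated only in probability. The example of degree four has a drift that is not a gradient, as Sun's assumptions permit. We do not determine the largest degree among gradient drifts when $d\ge2$.

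As reported in [Sun26], the effect of computing $\nabla f$ numerically was raised by Dai, Fan and Lu [DFL26]. The classical theory of common random numbers gives bounded variance for difference quotients of smooth finite-horizon functionals [GY92, LP94]. For long horizons, the closest work is that of Assaraf, Jourdain, Lelièvre and Roux [AJLR18]. They give sufficient conditions for the tangent process to have bounded moments, and find numerically that its variance appears infinite in a sufficiently nonconvex example. Fang and Giles [FG21] and Darshan, Eberle and Stoltz [DES24] reduce the variance of related sensitivity estimators by changing the measure or the coupling. We know of no earlier matching bounds for the cost of the unmodified estimator in the regime where its variance diverges.

The moment Lyapunov function is classical [Arn84]. Its role in the motion of two nearby points was established for flows on compact manifolds by Baxendale and Stroock [BS88], and we borrow that viewpoint.

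Our lower bound has three parts. First, the truncation, spacing and Euler biases cannot cancel: the first is asymptotically of finite rank, whereas no nontrivial combination of the other two is. Second, two special observables convert separation of the paths into variance of the estimator. Third, we concatenate stretches of prescribed expansion and choose their proportions by a minimax argument.

Section 2 states the results. Section 3 treats the bias, Section 4 the separation of paths, and Section 5 completes the main proof. Section 6 contains the examples, and Appendix A proves two semigroup estimates.

## 2 Model and main results

### 2.1 Dynamics and assumptions

The auxiliary simulations of [Sun26] involve only the modified diffusion

$$dX_t=b(X_t)\,dt+\sqrt\delta\,dB_t+\sqrt\eta\,\sigma_0(X_t)\,dW_t. \tag{1}$$

Here $\delta>0$, $\eta\ge0$ is the SGLD step size, and $B,W$ are independent Brownian motions. Write $P_t$ for the semigroup and

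$$L=b\cdot\nabla+\tfrac12A:D^2,\qquad A=\delta I+\eta\sigma_0\sigma_0^\top.$$

Let $\mathbb B_R$ be the closed ball of radius $R$ about the origin in $\mathbb R^d$. Put $q(x)=1+|x|^4$ and $\|\phi\|_{[k]}=\sum_{j=1}^k\|D^j\phi\|_\infty$.

**Assumption 2.1.** *The coefficients $b,\sigma_0$ are $C^6$, with $\|D^jb\|_\infty\le B_j$ and $\|D^j\sigma_0\|_\infty\le S_j$ for $1\le j\le6$, where values of $\sigma_0$ carry the Hilbert–Schmidt norm. For some $K_1>0$ and $K_2\ge0$,*

$$\langle b(x)-b(y),x-y\rangle\le-K_1|x-y|^2+K_2,\qquad \eta S_1^2\le K_1/2 .$$

These are the coefficient assumptions of [Sun26], with the threshold on $\eta$ halved. By the *envelopes* we mean these constants, $d$, $\delta$, and upper bounds for $\eta$, $|b(0)|$ and $\|\sigma_0(0)\|$.

We use the following results of [Sun26, Lemmas A.1 and A.2, Section A.2], whose constants depend only on the envelopes. There are a unique invariant law $\pi$ and a rate $\rho>0$ such that

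$$\begin{gathered}\operatorname{Lip}(P_t\phi)\le Ce^{-\rho t}\operatorname{Lip}(\phi),\qquad \|P_t\phi\|_{[4]}\le Ce^{-\rho t}\|\phi\|_{[4]},\\ \mathbb E|X_t^x|^2\le e^{-K_1t/2}|x|^2+C.\end{gathered} \tag{2}$$

If $h\in C^k$ and $\|h\|_{[k]}<\infty$, with $1\le k\le5$, there is a unique Lipschitz function $f_h\in C^{k+1}$ with

$$Lf_h=h-\pi h,\qquad f_h(0)=0,\qquad\text{and it satisfies}\quad \|f_h\|_{[k+1]}\le C\|h\|_{[k]}. \tag{3}$$

### 2.2 The estimator and its cost

Let $Y_j^y$ be the Euler scheme for (1) with step $\tau$ and initial point $y$, and let $Q$ be its kernel. All paths use the same Brownian motions. The estimator of [Sun26, (58)] is

$$V_i^h(x)=-\frac{\tau}{2u}\sum_{j=0}^{K-1}\{h(Y_j^+)-h(Y_j^-)\},\qquad Y_j^\pm=Y_j^{x\pm ue_i}. \tag{4}$$

Write $S=K\tau$, $D_j=Y_j^+-Y_j^-$ and $\ell=\log(1/\epsilon)$. The central difference is $\nabla_i^u\phi(x)=\{\phi(x+ue_i)-\phi(x-ue_i)\}/(2u)$. By linearity in $h$, it suffices to consider

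$$\mathcal H=\{h\in C^5:\ \|D^jh\|_\infty\le1,\ 1\le j\le5\}.$$

A *tuning* is a family $(u,\tau,K,n)$, indexed by $\epsilon\downarrow0$, that is consistent in the sense that $u\to0$, $\tau\to0$ and $S\to\infty$. It is *accurate on $\mathbb B_R$* if, for all small $\epsilon$,

$$\sup_{h\in\mathcal H,\ x\in\mathbb B_R,\ i\le d}\Big\{\big(\mathbb EV_i^h(x)-\partial_if_h(x)\big)^2+\frac1n\operatorname{Var}V_i^h(x)\Big\}\le\epsilon^2. \tag{5}$$

The expression in braces is the mean-square error of an average of $n$ independent copies. The *cost* is $nK$.

Sun's budget (60) is an accurate tuning: its squared bias is at most $25\epsilon^2/36$ and its variance term is at most $\epsilon^2/(576d)$. That budget depends only on the envelopes and $R$. Our lower bounds allow a tuning to use complete knowledge of the coefficients.

### 2.3 The cost exponent

**Theorem 2.2** (A model-independent degree)**.** *Under Assumption 2.1, let $R\ge1$ and $0<\epsilon\le1$. There is a budget with $u=c\sqrt\epsilon$ that satisfies (5) and*

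$$nK\le CR^6\epsilon^{-4}\log^3(e/\epsilon).$$

*Consequently, for $h\in\mathcal H$, the gradient $\nabla f_h$ can be estimated within $\epsilon$ at $m$ states of $\mathbb B_R$ simultaneously, with failure probability $p_g\in(0,1)$, in at most*

$$Cm\log(2m/p_g)\,R^6\epsilon^{-4}\log^3(e/\epsilon)$$

*Euler updates. The constants depend only on the envelopes.*

The second conclusion is the guarantee of [Sun26, Theorem 6.1], so this budget can be used in the certified normalizer constructed there.

Now suppose that $\sigma_0$ is constant and $\eta$ is fixed. The Jacobian $J_t(x)$ of the flow solves $\dot J_t=Db(X_t^x)J_t$ with $J_0=I$. Set

$$\Lambda(p)=\limsup_{t\to\infty}\frac1t\log\mathbb E\|J_t(0)\|^p,\qquad p\ge0 .$$

Over a time $s$, the Jacobian changes lengths by a factor in $[e^{-B_1s},e^{B_1s}]$. The function $\Lambda$ is convex and $B_1$-Lipschitz, and $\Lambda(0)=0$.

Let $\mathsf H=L^2(e^{-2|x|}dx)$. Define the *spectral gap* $\gamma$ so that $e^{-\gamma}$ is the spectral radius of $P_1$ on $\mathsf H$ modulo constants. Lemma A.2 shows that $\rho\le\gamma<\infty$.

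Call $b$ *irreducible* if no subspace other than $\{0\}$ and $\mathbb R^d$ is invariant under all the matrices $Db(x)$. This always holds when $d=1$. For $\beta\ge1/2$, put

$$\chi_\beta=\min_{0\le p\le2}\Big\{3+\beta(2-p)+\frac{\Lambda(p)_+}{\gamma}\Big\},\qquad \chi=\chi_{1/2}. \tag{6}$$

**Theorem 2.3** (Exact cost exponent)**.** *Suppose Assumption 2.1 holds and $\sigma_0$ is constant. There are $R_0,c_*>0$ such that the following hold for every fixed $R\ge R_0$ and $\beta\ge1/2$, with accuracy meant on $\mathbb B_R$.*

*(i) Every accurate tuning satisfies*

$$u=O(\sqrt\epsilon),\qquad\tau=O(\epsilon),\qquad S\ge\ell/\gamma-O(1), \tag{7}$$

*and $nK\ge c\,\epsilon^{-3}\ell$ for some $c>0$.*

*(ii) Every spacing $u=\epsilon^{\beta+o(1)}$ with $u\le c_*\sqrt\epsilon$ belongs to an accurate tuning with $nK\le\epsilon^{-\chi_\beta-o(1)}$.*

*(iii) If $b$ is irreducible, every accurate tuning with $u\le\epsilon^{\beta-o(1)}$ has $nK\ge\epsilon^{-\chi_\beta+o(1)}$.*

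**Corollary 2.4** (Optimal and original spacings)**.** *In the setting of Theorem 2.3, let $b$ be irreducible.*

*(a) The least cost exponent of an accurate tuning is $\chi\in[3,4]$. It equals $3$ exactly when $\Lambda(2)\le0$, and $4$ exactly when $\Lambda'(0+)\ge\gamma/2$.*

*(b) Among accurate tunings that keep the spacing of [Sun26, (60)], the least exponent is $3+\Lambda(2)_+/\gamma$.*

*Proof.* By (7), part (iii) with $\beta=1/2$ applies to every accurate tuning. The expression minimized in (6) is at least $3$, with equality only if $p=2$ and $\Lambda(2)\le0$. For $\beta=1/2$ it equals $4$ at $p=0$. It is never smaller than $4$ exactly when $\Lambda(p)\ge\gamma p/2$ on $[0,2]$. By convexity, this is the stated slope condition.

Sun's spacing is $\epsilon^{\beta+o(1)}$ with $\beta=1+C_H/\rho$, where $C_H\ge2B_1$ is defined in [Sun26, (54)]. Hence $\beta\ge B_1/\gamma$. The expression in (6) is then nonincreasing in $p$, so its minimum is at $p=2$. □

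## 3 Bias and the constraints on a tuning

### 3.1 A uniform budget

Lemma A.1 gives $\tau_0,c,C>0$, depending only on the envelopes, such that for $\tau\le\tau_0$ and $t=j\tau>0$,

$$|\nabla Q^j\phi|\le Ct^{-1/2}e^{-ct}\,\|\phi/q\|_\infty\,q, \tag{8}$$

$$|\nabla(Q^j-P_t)\phi|\le C\tau e^{-ct}\,\|\phi\|_{[4]}\,q. \tag{9}$$

**Lemma 3.1** (Bias bound)**.** *For $h\in\mathcal H$, $u\le1$ and $\tau\le\tau_0$,*

$$|\mathbb EV_i^h(x)-\partial_if_h(x)|\le C\{u^2+\tau q(x)\}+|\nabla_i^uP_Sf_h(x)|.$$

*Proof.* We have $\mathbb EV_i^h=-\tau\sum_{j<K}\nabla_i^uQ^jh$, and $\nabla_i^u$ is an average of $\partial_i$ over a segment. By (9), replacing $Q^j$ by $P_{j\tau}$ costs at most $C\tau q$.

By (2), $|\partial_t\nabla P_th|=|\nabla LP_th|\le Ce^{-\rho t}q$. Replacing the Riemann sum by an integral therefore costs another $C\tau q$.

Finally, $-\int_0^SP_th\,dt$ equals $f_h-P_Sf_h$ up to a constant, and $|\nabla_i^uf_h-\partial_if_h|\le Cu^2$ by (3). □

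*Proof of Theorem 2.2.* Take $u=c\sqrt\epsilon$, $\tau=c\epsilon R^{-4}$ and $K=\lceil C\tau^{-1}\log(e/\epsilon)\rceil$. Lemma 3.1 and (2) bound the bias by $\epsilon/2$.

The drift inequality (20) below gives $\|Y_j^\pm\|_{L^2}\le CR$, so $\|V_i^h\|_{L^2}\le CSR/u$. Thus $n=\lceil CS^2R^2\epsilon^{-3}\rceil$ gives (5).

For the second statement, use accuracy $\epsilon/(4\sqrt d)$. Each sample mean then misses its target by more than $\epsilon/\sqrt d$ with probability at most $1/16$. As in [Sun26], the median of an odd number $N$ of such means fails with probability at most $2^N16^{-N/2}=2^{-N}$. Choose $2^{-N}\le p_g/(md)$ and take a union bound. □

### 3.2 The three biases cannot cancel

From here to the end of Section 6, $\sigma_0$ is constant. Fix $R_0$ as in Lemma A.2, enlarged so that $b$ is not identically zero on $\mathbb B_{R_0}$.

For $\phi\in C_c^\infty$ we use the observable $h_\phi=(Q\phi-\phi)/\tau$. Let $L_x=b(x)\cdot\nabla+\frac12A:D^2$ be the generator frozen at $x$, and put

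$$\mathcal A_2\phi(x)=\tfrac12(L_x^2\phi)(x)=\tfrac12D^2\phi[b,b]+\tfrac12b\cdot\nabla(A:D^2\phi)+\tfrac18(A:D^2)^2\phi .$$

For small $\tau$,

$$\|h_\phi\|_{[5]}\le C_\phi,\qquad \|h_\phi-L\phi-\tau\mathcal A_2\phi\|_{[1]}\le C_\phi\tau^2. \tag{10}$$

To see this, let $G_s\sim N(0,sA)$. The $k$th derivative in $s$ of $\mathbb E\phi(x+sb(x)+G_s)$ is $\mathbb E(L_x^k\phi)(x+sb(x)+G_s)$. This is a sum of monomials in $b(x)$ multiplied by functions of $x+sb(x)$ that are Schwartz uniformly in $s\le1$. For $sB_1\le1/2$ we have $|x+sb(x)|\ge|x|/2-C$. For $k\le3$, the first five derivatives in $x$ are therefore uniformly bounded. Taylor's formula in $s$ gives (10).

**Proposition 3.2** (Necessary scales)**.** *Every tuning that is accurate on $\mathbb B_{R_0}$ satisfies (7).*

*Proof.* Put $\zeta=u^2+\tau$. Telescoping gives $\mathbb EV_i^{h_\phi}=\nabla_i^u(\phi-Q^K\phi)$. By (3) and (10),

$$\nabla f_{h_\phi}=\nabla\phi+\tau\nabla f_{\mathcal A_2\phi}+O(\tau^2).$$

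Since $S\to\infty$, (9) gives $\nabla_i^u(Q^K-P_S)\phi=o(\tau)$ on $\mathbb B_{R_0}$. Apply (5) to $h_\phi/C_\phi$. For each fixed $\phi\in C_c^\infty$, we obtain, uniformly on $\mathbb B_{R_0}$,

$$\nabla_i^uP_S\phi=\frac{u^2}6\partial_i^3\phi-\tau\,\partial_if_{\mathcal A_2\phi}+O(\epsilon)+o(\zeta). \tag{11}$$

The test functions of Lemma A.2(b) then give

$$e^{-\gamma S}\le C(\zeta+\epsilon). \tag{12}$$

It remains to show that $\zeta=O(\epsilon)$. Otherwise, along a subsequence, $\epsilon=o(\zeta)$, $u^2/\zeta\to c_1$ and $\tau/\zeta\to c_2$, with $c_1+c_2=1$.

Let $\mathcal N$ be the subspace of finite codimension in Lemma A.2(c). For $\phi\in\mathcal N$, (12) makes the left side of (11) equal to $o(\zeta)$. Hence

$$\frac{c_1}6\partial_i^3\phi=c_2\,\partial_if_{\mathcal A_2\phi}\quad\text{on }\mathbb B_{R_0},\qquad \phi\in\mathcal N,\ i\le d. \tag{13}$$

A differential operator with continuous coefficients that has finite rank on a ball has all its coefficients zero there. Indeed, near a point where a coefficient is nonzero, test functions with disjoint supports produce infinitely many linearly independent images.

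If $d\ge2$, cross-differentiating (13) gives $c_1(\partial_2\partial_1^3-\partial_1\partial_2^3)\phi=0$ on the ball for $\phi\in\mathcal N$. Thus $c_1=0$. In every dimension, therefore, $\frac{c_1}6\partial_1^2\phi-c_2f_{\mathcal A_2\phi}$ is constant on the ball.

Applying $L$ shows that $\frac{c_1}6L\partial_1^2-c_2\mathcal A_2$ maps $\mathcal N$ to functions constant on the ball. This operator has finite rank there, so it vanishes. Its second-order part is $-\frac{c_2}2D^2\phi[b,b]$, which forces $c_2=0$. Its fourth-order part then forces $c_1=0$, a contradiction. □

## 4 Separation of two Euler paths

We use three standard estimates for additive noise. Let $\theta_t$ be the flow of $\dot x=b(x)$, so that $|\theta_tx|\le e^{-K_1t/2}|x|+C$. For a Lipschitz drift and constant nondegenerate noise, the transition density satisfies [MPZ21, Theorem 1.2]

$$C^{-1}t^{-d/2}e^{-C|y-\theta_tx|^2/t}\le k_t(x,y)\le Ct^{-d/2}e^{-|y-\theta_tx|^2/(Ct)},\qquad0<t\le1. \tag{14}$$

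Next, for small $c>0$, dissipativity makes $e^{c|x|^2}$ a Lyapunov function for both $L$ and $Q$. For initial points in a fixed ball and all small $\tau$,

$$\sup_t\mathbb Ee^{c|X_t|^2}+\sup_j\mathbb Ee^{c|Y_j|^2}\le C. \tag{15}$$

Finally, for Euler paths started at $y$ and $y+D_0$, the difference is $D_j=\widehat J_jD_0$, where

$$\widehat J_0=I,\qquad\widehat J_{j+1}=\Big(I+\tau\int_0^1Db(Y_j^y+sD_j)\,ds\Big)\widehat J_j .$$

In particular, $|D_j|\le e^{B_1j\tau}|D_0|$. For $|t-j\tau|\le\tau$,

$$\|Y_j^y-X_t^y\|_{L^2}+\|\widehat J_j-J_t(y)\|_{L^2}\le Ce^{Ct}\{|D_0|+(1+|y|)\sqrt\tau\}. \tag{16}$$

The bound on the first term is the usual strong error estimate. The integral defining $\widehat J_{j+1}$ differs from $Db(X_t^y)$ by at most $B_2(|D_j|+|Y_j^y-X_t^y|)$, so Gronwall's inequality bounds the second.

### 4.1 Moments of the Jacobian

Fix $p\in[0,2]$ and write $m_t(x)=\mathbb E\|J_t(x)\|^p$.

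**Lemma 4.1** (Dependence on the initial point)**.** *There are $N,r_1,C$ such that, uniformly in $t$,*

$$m_t(x)\le C(1+|x|)^Nm_t(0),\qquad m_t(0)\asymp\int_{\mathbb B_{r_1}}m_t(y)\,dy\asymp\pi(m_t).$$

*Proof.* Compare the Jacobians on $[0,t]$ and $[1,t+1]$ through the one on $[0,t+1]$. This gives

$$e^{-4B_1}P_1m_t\le m_t\le e^{4B_1}P_1m_t .$$

Choose $N\ge1$ with $e^{4B_1-NK_1/2}<1/4$, and set $w=(1+|x|)^N$. By (14), $P_1w(x)\le(e^{-K_1/2}|x|+C)^N$. Thus $e^{4B_1}P_1w\le w/2$ outside a compact set. For large $r_1$, it follows that $e^{4B_1}P_1(w\mathbf 1_{\mathbb B_{r_1}^c})\le w/2$ everywhere.

Since $k_1$ and $m_t$ are bounded,

$$\|m_t/w\|_\infty\le C\int_{\mathbb B_{r_1}}m_t+\tfrac12\|m_t/w\|_\infty<\infty .$$

The lower bound in (14) gives $\int_{\mathbb B_{r_1}}m_t\le CP_1m_t(0)\le Cm_t(0)$. The comparison with $\pi(m_t)$ follows because $\pi w<\infty$ and $\pi=\pi P_1$ has a density bounded below on $\mathbb B_{r_1}$. □

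### 4.2 An upper bound on separation

**Lemma 4.2** (Second moment of the difference)**.** *Suppose $\tau\asymp\epsilon$, $S=O(\ell)$ and $u\le1$. For fixed $R$ and $p\in[0,2]$, uniformly in $x\in\mathbb B_R$,*

$$\max_{j\le K}\mathbb E|D_j|^2\le\epsilon^{-o(1)}u^pe^{\Lambda(p)_+S}.$$

*Proof.* Let $\Gamma$ be the event that both paths stay in $\mathbb B_\ell$ up to step $K$. By (15), $\mathbb P(\Gamma^c)\le CKe^{-c\ell^2}$. Since $|D_j|\le2ue^{B_1S}$, the complement of $\Gamma$ contributes $o(u^2)$.

Divide time into stretches of $k=\lceil\sqrt\ell/\tau\rceil$ steps. Put $t=k\tau$ and $r=e^{-\ell^{3/4}}$. If a stretch begins with $|Y^-|\le\ell$ and $|D|\le r$, then (16) and Lemma 4.1 give

$$\mathbb E\|\widehat J_k\|^p\le C\ell^Nm_t(0)+2=:M,\qquad 1\le M\le e^{(\Lambda(p)_++o(1))t}.$$

Let $\nu$ be the first index $i$ with $|Y_{ki}^-|>\ell$ or $|D_{ki}|>r$. The Markov property yields

$$\mathbb E|D_{k(i\wedge\nu)}|^p\le(2u)^pM^i .$$

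Fix $j\le K$ and take $i=\lfloor j/k\rfloor$. If $\nu>i$, then $|D_j|^2\le e^{2B_1t}|D_{ki}|^p$. If $\nu\le i$ and $\Gamma$ occurs, then $|D_{k\nu}|>r$, so

$$|D_j|^2\le4\ell^2\le4\ell^2r^{-p}|D_{k\nu}|^p .$$

Both prefactors are $\epsilon^{-o(1)}$, and $M^i\le\epsilon^{-o(1)}e^{\Lambda(p)_+S}$. □

### 4.3 Blocks of prescribed expansion

Irreducibility lets any vector align with the most expanded direction at bounded cost. This is a diffusion version of the connecting-word argument for irreducible matrix families [Fen09].

**Lemma 4.3** (Expansion in every direction)**.** *If $b$ is irreducible, there is $c>0$ such that for all $t,M>0$, $x\in\mathbb B_1$ and $|v|=1$,*

$$\mathbb P(|J_t(x)v|\ge cM)\ge c\int_{\mathbb B_{r_1}}\mathbb P(\|J_t(y)\|\ge M)\,dy .$$

*Proof.* The vectors $e^{t_kDb(z_k)}\cdots e^{t_1Db(z_1)}v$, with all $t_i>0$, span a nonzero subspace invariant under every $Db(z)$. They therefore span $\mathbb R^d$. Given a unit vector $e$, one of them is not orthogonal to $e$.

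The diffusion has full support among continuous paths from $x$, and the Jacobian is a continuous function of the path. Consider a path that rests at each $z_i$ for time $t_i$, moves quickly between these points, and ends at $0$. It shows that for some $s,c_0>0$,

$$\mathbb P\big(|\langle e,J_s(x)v\rangle|>2c_0,\ |X_s^x|<1\big)>c_0 .$$

This probability is lower semicontinuous in $(x,v,e)$. By compactness, there are finitely many times $s_l$ and one $c_0>0$ such that, for all $(x,v,e)$,

$$\sum_l\mathbb P\big(|\langle e,J_{s_l}(x)v\rangle|>2c_0,\ |X_{s_l}^x|<1\big)\ge c_0. \tag{17}$$

Choose $s_0\in(0,1]$ so small that $|J_{s_l+s_0}v-J_{s_l}v|\le c_0$ on every path. Let $J'$ be the Jacobian on $[s_l+s_0,s_l+s_0+t]$, and let $e(J')$ be a measurably chosen top right singular vector.

If $\|J'\|\ge M$ and $|\langle e(J'),J_{s_l}v\rangle|>2c_0$, then $|J_{s_l+s_0+t}v|\ge c_0M$. Hence $|J_tv|\ge cM$.

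Since $k_{s_0}$ is bounded below on $\mathbb B_1\times\mathbb B_{r_1}$, the Markov property bounds the probability of this event below by

$$c\int_{\mathbb B_{r_1}}\mathbb E\Big[\mathbf 1_{\{\|J_t(y)\|\ge M\}}\ \mathbb P\big(|\langle e,J_{s_l}(x)v\rangle|>2c_0,\ |X_{s_l}^x|<1\big)\Big|_{e=e(J_t(y))}\Big]dy .$$

Sum over $l$ and use (17). □

Call $(t,\lambda,I)$, with $t\ge1$, a *block* if there is $r>0$ such that, for all small $\tau$, all $y\in\mathbb B_1$ and all $0<|D_0|\le r$,

$$\mathbb P\big(|Y_k^y|\le1,\ |D_k|\ge e^{\lambda t}|D_0|\big)\ge e^{-It},\qquad k=\lceil t/\tau\rceil. \tag{18}$$

Necessarily $I\ge0$. We say that the block *succeeds* on the event in (18).

**Lemma 4.4** (Blocks realize the moment exponent)**.** *If $b$ is irreducible and $0<p\le2$, then the supremum of $p\lambda-I$ over blocks is at least $\Lambda(p)$.*

*Proof.* Fix $\varsigma\in(0,1)$. By Lemma 4.1, there are arbitrarily large $t$ with $\int_{\mathbb B_{r_1}}m_t\ge e^{(\Lambda(p)-\varsigma)t}$.

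Split the range $[-B_1t,B_1t]$ of $\log\|J_t\|$ into intervals of length at most one. One interval carries a fraction $c/t$ of this integral. Write its left endpoint as $\lambda t$. Lemma 4.3 gives, for all $x\in\mathbb B_1$ and $|v|=1$,

$$\mathbb P(|J_t(x)v|\ge ce^{\lambda t})\ge ct^{-1}e^{(\Lambda(p)-p\lambda-\varsigma)t}\ge e^{-Ct}.$$

By (15), adding the condition $|X_t|\le t$ removes at most half of this probability. By (2) and (14), a path starting in $\mathbb B_t$ lies in $\mathbb B_{1/2}$ after time $C\log t$ with probability at least $c$. During that time lengths shrink by at most a power of $t$.

With $t'=t+C\log t$ and $t$ large, we get

$$\mathbb P\big(|X_{t'}^x|\le\tfrac12,\ |J_{t'}(x)v|\ge2e^{(\lambda-\varsigma)t'}\big)\ge2e^{-(p\lambda-\Lambda(p)+2\varsigma)t'}.$$

Fix such a $t'$. By (16), the triple $(t',\,\lambda-\varsigma,\,p\lambda-\Lambda(p)+2\varsigma)$ is a block. It gives the value $\Lambda(p)-(p+2)\varsigma$, and $\varsigma$ is arbitrary. □

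## 5 Transfer to the estimator

### 5.1 A variance inequality

Take $x=0$ and $i=1$, and define

$$v_*^2=\sup_{h\in\mathcal H}\operatorname{Var}V_1^h(0),\qquad \mathcal E=\frac{\tau}{u^2}\sum_{j<K}\mathbb E\big[|D_j|^2;\ Y_j^+,Y_j^-\in\mathbb B_3\big].$$

The next lemma rules out cancellation among the terms of (4).

**Lemma 5.1** (Separation forces variance)**.** *For small $\tau$, $u\le1$ and $S\ge1$, we have $\sqrt{\mathcal E}\le C(v_*+e^{-cS})$.*

*Proof.* Each component $b_l$ of the drift is a multiple of an element of $\mathcal H$. The noise cancels in $D_j$, so

$$2uV_1^{b_l}(0)=(D_0-D_K)_l .$$

Also $|\mathbb ED_K|\le Cue^{-cS}$, by (8) applied to the coordinate functions. Hence $\|D_K\|_{L^2}\le Cu(v_*+e^{-cS})$.

Choose $\phi\in C_c^\infty$ equal to $|x|^2/2$ on $\mathbb B_5$, and set $M^\pm=\sum_{j<K}\{\phi(Y_{j+1}^\pm)-Q\phi(Y_j^\pm)\}$. Up to a deterministic constant,

$$M^+-M^-=2uV_1^{h_\phi}(0)+\phi(Y_K^+)-\phi(Y_K^-).$$

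The left side is centered. By (10), it follows that $\|M^+-M^-\|_{L^2}\le Cu(v_*+e^{-cS})$.

Given the past, the $j$th increment of $M^+-M^-$ is $F(G)-\mathbb EF(G)$, where

$$G\sim N(0,\tau A),\qquad F(z)=\phi(y^++z)-\phi(y^-+z),\qquad y^\pm=Y_j^\pm+\tau b(Y_j^\pm).$$

Projection onto linear functions of $G$ and Gaussian integration by parts give

$$\operatorname{Var}F(G)\ge\tau\delta\,|\mathbb E\nabla F(G)|^2 .$$

For small $\tau$, the function $\mathbb E\phi(\cdot+G)$ has Hessian at least $I/2$ on $\mathbb B_4$. When $Y_j^\pm\in\mathbb B_3$, this yields $|\mathbb E\nabla F(G)|\ge|y^+-y^-|/2\ge|D_j|/4$. Summing the orthogonal increments gives $\|M^+-M^-\|_{L^2}^2\ge cu^2\mathcal E$. □

### 5.2 Proof of the main cost theorem

*Proof of Theorem 2.3.* **Upper bound.** Fix $\varsigma>0$. Take $\tau=c\epsilon$ and $K=\lceil(1+\varsigma)\ell/(\gamma\tau)\rceil$.

The functions $f_h$, $h\in\mathcal H$, are bounded in $\mathsf H$. Lemma A.2(a) therefore gives $\nabla_i^uP_Sf_h=o(\epsilon)$ uniformly on $\mathbb B_R$. For small $c_*$ and $c$, Lemma 3.1 bounds the bias by $\epsilon/2$.

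For $p$ minimizing (6), Lemma 4.2 gives

$$\mathbb E(V_i^h)^2\le\frac{S^2}{4u^2}\max_{j\le K}\mathbb E|D_j|^2\le\epsilon^{-\beta(2-p)-(1+\varsigma)\Lambda(p)_+/\gamma-o(1)} .$$

Take $n$ to be $2\epsilon^{-2}$ times this bound, rounded up. Since $K=\epsilon^{-1-o(1)}$, letting $\varsigma\downarrow0$ sufficiently slowly proves (ii).

**Concatenating blocks.** Fix an accurate tuning. It satisfies (7) by Proposition 3.2. Take finitely many blocks $(t_l,\lambda_l,I_l)$, possibly none, and weights $s_l\ge0$ with $\sum_ls_l<1/\gamma$. Put $\bar\lambda=\sum s_l\lambda_l$ and $\bar I=\sum s_lI_l$. We claim that

$$\mathcal E\ge c\,\epsilon^{\bar I}\min\{u^{-2},\epsilon^{-2\bar\lambda}\}. \tag{19}$$

Choose $r\le1/2$ valid for all these blocks and so small that $re^{B_1(t_l+1)}\le1/2$ for each $l$. Eventually $Y_0^-\in\mathbb B_1$ and $|D_0|\le r$.

Run $\lfloor s_l\ell/t_l\rfloor$ blocks of each type $l$ in a fixed order. Stop early if a block ends with $|D|>r$. By (7), the final step $\nu$ satisfies $\nu\tau\le S-2$ for small $\epsilon$.

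By (18) and the Markov property, all executed blocks succeed with probability at least $e^{-\bar I\ell}$. On that event,

$$|Y_\nu^-|\le1,\qquad\min\{r,\ cue^{\bar\lambda\ell}\}\le|D_\nu|\le\tfrac12 .$$

There is a fixed $t_0\in(0,1)$ such that, during the next $t_0$ units of time, $|D_j|/|D_\nu|$ stays in $[1/2,2]$, and $Y^-$ stays in $\mathbb B_2$ with conditional probability at least $1/2$. Both paths are then in $\mathbb B_3$. These steps alone give (19).

With no blocks, (19) says $\mathcal E\ge c$. Since $S\to\infty$, Lemma 5.1 now gives $v_*^2\ge c\mathcal E$. Accuracy requires $n\ge v_*^2/\epsilon^2$, and (7) gives $K\ge c\ell/\epsilon$. Therefore

$$nK\ge c\,\epsilon^{-3}\ell\,\mathcal E .$$

This completes (i).

**Choosing the proportions.** Suppose $b$ is irreducible. Let $\mathcal Z$ be the convex hull of $(0,0)$ and all points $(\lambda,I)/\gamma$ arising from blocks. Define

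$$\Psi(p;\bar\lambda,\bar I)=\beta(2-p)+p\bar\lambda-\bar I .$$

For each $p\in[0,2]$, Lemma 4.4 and the point $(0,0)$ give

$$\sup_{\mathcal Z}\Psi(p;\cdot)\ge\beta(2-p)+\Lambda(p)_+/\gamma\ge\chi_\beta-3 .$$

The function $\Psi$ is affine in $p$ and in $(\bar\lambda,\bar I)$ separately, and $[0,2]$ is compact. The minimax theorem therefore gives

$$\sup_{\mathcal Z}\{2\min(\beta,\bar\lambda)-\bar I\}=\sup_{\mathcal Z}\min_p\Psi=\min_p\sup_{\mathcal Z}\Psi\ge\chi_\beta-3 .$$

Every point of $\mathcal Z$ is a limit of points with $\sum s_l<1/\gamma$. If $u\le\epsilon^{\beta-o(1)}$, then (19) yields $\mathcal E\ge\epsilon^{-(\chi_\beta-3)+o(1)}$. This proves (iii). □

## 6 Examples and the range of the exponent

### 6.1 One dimension and the double well

**Proposition 6.1** (A variational formula)**.** *Under Assumption 2.1, let $d=1$, let $\sigma_0$ be constant, and write $b=-U'$. With $\inf\emptyset=\infty$, set*

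$$\alpha=1+\inf\Big\{\frac A2\int\psi'^2e^{2U/A}dx:\ \psi\in C_c^1,\ \int b'\psi^2e^{2U/A}dx=1\Big\}.$$

*Then $\alpha>1$ and*

$$\chi=4-\tfrac12\min(\alpha,2)\in[3,\tfrac72).$$

*If $\alpha<2$, the exponent in Corollary 2.4(b) is at least $2+1/(\alpha-1)$.*

*Proof.* Here $J_t=\exp\int_0^tb'(X_s)\,ds>0$. Thus $\mathbb E|J_t(0)|=(P_t\,\mathrm{id})'(0)$, and Lemma A.2(a) gives $\Lambda(1)\le-\gamma$.

The operator $H=L+pb'$ is self-adjoint on $L^2(\pi)$, where $\pi\propto e^{-2U/A}$. By the Feynman–Kac formula, $\pi(m_t)=\langle1,e^{tH}1\rangle$. Its growth rate is at most the top of the spectrum of $H$. Conversely, for $\varphi\in C_c^1$ of unit norm, positivity and Jensen's inequality give

$$\|\varphi\|_\infty^2\langle1,e^{tH}1\rangle\ge\langle\varphi,e^{tH}\varphi\rangle\ge\exp\Big\{t\int\big(pb'\varphi^2-\tfrac A2\varphi'^2\big)d\pi\Big\}.$$

By Lemma 4.1, $\Lambda(p)$ is therefore the supremum of the last integral over such $\varphi$.

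Substitute $\varphi=e^{2U/A}\psi$ and integrate by parts. Up to a positive factor, the integral becomes

$$(p-1)\int b'\psi^2e^{2U/A}dx-\frac A2\int\psi'^2e^{2U/A}dx .$$

For $p\in[1,2]$, it follows that $\Lambda(p)>0$ exactly when $p>\alpha$. Since $\Lambda(1)<0$, we get $\alpha>1$. If $\alpha\ge2$, then $\chi=3$.

If $\alpha<2$, then $\Lambda(\alpha)=0$, and convexity gives

$$\Lambda(p)\ge\gamma\,\frac{p-\alpha}{\alpha-1},\qquad\alpha\le p\le2 .$$

Since $1/(\alpha-1)>1/2$, the minimum defining $\chi$ is attained at $p=\alpha$. Taking $p=2$ proves the last assertion. □

The next drift is that of [Sun26, Proposition 7.1], where its derivative and dissipativity bounds are checked. We pair it with a constant noise amplitude.

**Proposition 6.2** (The double well)**.** *Let $b(x)=-\kappa x+a\tanh x$ with $a>\kappa>0$, and let $A>0$ be constant. For fixed $a,\kappa$ there is $c>0$ such that, for all small $A$,*

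$$\frac72-e^{-c/A}\le\chi<\frac72,\qquad 3+\frac{\Lambda(2)_+}\gamma\ge e^{c/A}.$$

*As $a$ and $A$ vary, $\chi$ takes every value in $[3,7/2)$.*

*Proof.* Take $U=\kappa x^2/2-a\log\cosh x$. Choose $r>0$ with $b'>0$ on $[-r,r]$. Choose $\psi$ supported there and equal to one on $[-r/2,r/2]$.

On the support of $\psi'$, the function $U$ is bounded above by a negative constant. On the other hand, $\int b'\psi^2e^{2U/A}dx\ge c\sqrt A$. Hence $\alpha-1\le e^{-c/A}$ for small $A$, and Proposition 6.1 gives both bounds.

Now fix $\kappa$ and $A$. Changing $a$ by $s$ changes $b$ and $b'$ by at most $|s|$. Girsanov's theorem and Hölder's inequality with exponent $1+|s|$ show that $\Lambda(p)$ changes by $O(|s|)$. Since $\Lambda$ is convex and $\Lambda(1)<0$, the quantity $\min(\alpha,2)$ is continuous in $a$.

At $a=\kappa$ we have $J_t\le1$, so $\Lambda(2)\le\Lambda(1)<0$. Thus $\chi=3$ for $a$ slightly above $\kappa$. The intermediate value theorem finishes the proof. □

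### 6.2 A vortex with exponent four

Shear combined with noise is known to produce exponential separation; see, for example, [CE23]. We use a point vortex, for which each scale contributes equally to the expansion while the spectral gap stays bounded. Positivity comes from an elementary case of the Fisher information identity of [BBP22].

Fix a smooth function $\vartheta$ equal to $0$ on $[0,1/2]$ and to $1$ on $[1,\infty)$. Write $x^\perp=(-x_2,x_1)$.

**Proposition 6.3** (Degree four is attained)**.** *Let $d=2$, $\delta=2$, $\sigma_0=0$, and*

$$b(x)=-x+\Omega(|x|)\,x^\perp,\qquad\Omega(r)=-\frac{\vartheta(r/r_0)}{r^2}.$$

*For all small $r_0>0$, Assumption 2.1 holds, $b$ is irreducible, and $\chi=4$. Consequently, in every dimension $d\ge2$ there is a model satisfying Assumption 2.1 for which every tuning accurate on a sufficiently large ball has $nK\ge\epsilon^{-4+o(1)}$.*

*Proof.* The vortex field is smooth and bounded, with bounded derivatives, so Assumption 2.1 holds. For $r=|x|>r_0$, the matrix of $Db(x)+I$ in the polar frame is $r^{-2}\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. Its eigenlines rotate with $x$, so $b$ is irreducible.

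The vortex field is divergence-free and tangent to circles. Hence $\pi$ is the standard Gaussian law. Also $L(|x|^2-2)=-2(|x|^2-2)$, which gives $\gamma\le2$.

Let $v_t=J_te_1$ and $\psi=\arg v-\arg x$. Then

$$\frac d{dt}\log|v|=-1+r\Omega'\sin\psi\cos\psi .$$

On functions of $(r,\psi)$, the generator of $(X,v)$ acts as

$$\partial_r^2+(r^{-1}-r)\partial_r+r^{-2}\partial_\psi^2+r\Omega'\cos^2\psi\,\partial_\psi .$$

For $r\ge r_0$ we have $r\Omega'=2/r^2$. There the angular part is $r^{-2}\mathcal K$, with $\mathcal K=\partial_\psi^2+2\cos^2\psi\,\partial_\psi$.

The invariant density $\varrho$ of $\mathcal K$ on the circle is smooth and positive. It solves $\varrho''=(2\varrho\cos^2\psi)'$, so it is not constant. Multiplying this equation by $\log\varrho$ and integrating gives

$$\mu:=\int\varrho\sin2\psi\,d\psi=\frac12\int\frac{\varrho'^2}\varrho\,d\psi>0 .$$

Let $g$ be a smooth periodic solution of $\mathcal Kg=\mu-\sin2\psi$. Neither $\mu$ nor $g$ depends on $r_0$.

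The function $\log|v|+\vartheta(r/r_0)g(\psi)$ is smooth in $(x,v)$ for $v\ne0$. Its Itô drift equals $-1+\mu/r^2$ when $r\ge r_0$, and is at least $-C/r_0^2$ when $r\le r_0\le1$. Moreover,

$$\pi(\mathbb B_{r_0})\le r_0^2/2,\qquad\int_{r\ge r_0}r^{-2}\,d\pi\ge\log(1/r_0)-C .$$

Starting the diffusion from $\pi$ therefore gives

$$\mathbb E_\pi\log|v_t|\ge t\{\mu\log(1/r_0)-C\}-2\|\vartheta\|_\infty\|g\|_\infty ,$$

with $C$ independent of $r_0$. Choose $r_0$ so small that the expression in braces is at least one. Jensen's inequality and Lemma 4.1 give $\Lambda(p)\ge p\ge\gamma p/2$ on $[0,2]$. Hence $\chi=4$.

For $d>2$, append independent Ornstein–Uhlenbeck coordinates. Restricting (5) to observables of the first two coordinates shows that a tuning accurate for the product is accurate for the planar model. □

## A Euler gradients and slow modes

### A.1 Uniform estimates for the Euler kernel

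In this subsection $\sigma_0$ may depend on the state. The proof combines a discrete form of the Bismut–Elworthy–Li formula [EL94], the contraction argument of Hairer and Mattingly [HM11], and the telescoping argument of Talay and Tubaro [TT90].

**Lemma A.1** (Gradient decay and weak error)**.** *Under Assumption 2.1, (8) and (9) hold with constants depending only on the envelopes.*

*Proof.* We have $Lq\le4|x|^2x\cdot b+6|x|^2\operatorname{tr}A$ and $-4K_1+6\eta S_1^2\le-K_1$. Also $Qq=q+\tau Lq+O(\tau^2q)$. For small $\tau$, therefore,

$$Qq\le(1-c\tau)q+C\tau. \tag{20}$$

*Smoothing.* Let $T_l$ be the derivative of $Y_l^x$ in a unit initial direction $v$, and put $\Delta B_l=B_{(l+1)\tau}-B_{l\tau}$. The vector $T_{l+1}$ does not depend on $\Delta B_l$. Integrate by parts in $\Delta B_l$ and average over $l<j$. With $t=j\tau$, this gives

$$\partial_vQ^j\phi(x)=\frac1{t\sqrt\delta}\,\mathbb E\Big[\phi(Y_j^x)\sum_{l<j}T_{l+1}\cdot\Delta B_l\Big],$$

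first for smooth $\phi$, and then by approximation for measurable $\phi$ of polynomial growth. The summands are orthogonal, and $\mathbb E|T_l|^2\le C$ for $l\tau\le2$. Thus

$$|\nabla Q^j\phi|\le Ct^{-1/2}(Q^j\phi^2)^{1/2},\qquad0<t\le2. \tag{21}$$

*Contraction.* By (20), there is $C_0$ with $Q^Nq\le q/2+C_0$ whenever $N\tau$ is large enough. Put $s=\{q(x)+q(y)\}/(4C_0)$.

If $|\phi|\le1$, then (21) makes $Q^{\lceil1/\tau\rceil}\phi$ uniformly Lipschitz. Apply (2) and the finite-time strong Euler error to this function. Fixing a large time and then taking $\tau_0$ small, we obtain $N$ with $N\tau$ bounded above and below such that

$$|Q^N\phi(x)-Q^N\phi(y)|\le1\qquad\text{whenever }|\phi|\le1\text{ and }s\le2 .$$

Now let $|\phi|\le1+q/(4C_0)$. Split $\phi$ into a part bounded by $1$ and a part bounded by $q/(4C_0)$. Then

$$|Q^N\phi(x)-Q^N\phi(y)|\le1+\mathbf 1_{\{s>2\}}+\frac{s+1}2\le\frac78(2+s).$$

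Hence $|Q^N\phi-a|\le\frac78\{1+q/(4C_0)\}$ for some constant $a$. Iterating gives

$$\inf_a\|(Q^j\phi-a)/q\|_\infty\le Ce^{-cj\tau}\|\phi/q\|_\infty .$$

Combining this with (21) and the finite-time bound $Q^jq^2\le Cq^2$, for $j\tau\le2$, proves (8).

*Weak error.* Itô's formula, applied to the frozen and the original generators, gives

$$|(Q-P_\tau)\psi|\le C\tau^2\|\psi\|_{[4]}\,q,\qquad|\nabla(Q-I)\psi|+|\nabla(P_\tau-I)\psi|\le C\tau\|\psi\|_{[4]}\,q .$$

Write

$$Q^j-P_{j\tau}=\sum_{l<j}Q^l(Q-P_\tau)P_{(j-1-l)\tau}.$$

Use the second local bound for $l=0$. For $l\ge1$, use the first together with (8). By (2), the gradient of the sum applied to $\phi$ is at most

$$C\|\phi\|_{[4]}\,q\Big\{\tau e^{-\rho j\tau}+\tau^2\sum_{1\le l<j}(l\tau)^{-1/2}e^{-cl\tau-\rho(j-l)\tau}\Big\}.$$

This proves (9) after decreasing $c$. □

### A.2 The spectral gap

**Lemma A.2** (Slow modes)**.** *Suppose Assumption 2.1 holds and $\sigma_0$ is constant. Then $P_t$ is compact on $\mathsf H$ for $t>0$, and $\rho\le\gamma<\infty$. Moreover:*

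*(a) For every $R$, $\sup_{\mathbb B_R}|\nabla P_t\phi|\le e^{-(\gamma-o(1))t}\|\phi\|_{\mathsf H}$ as $t\to\infty$, uniformly in $\phi$.*

*(b) There are $R_0,c>0$ and finitely many $\phi_l\in C_c^\infty$ such that, for small $u$ and large $t$,*

$$\max_{l,i}\sup_{\mathbb B_{R_0}}|\nabla_i^uP_t\phi_l|\ge ce^{-\gamma t}.$$

*(c) There is a subspace $\mathcal N\subset C_c^\infty$ of finite codimension such that $\sup_{\mathbb B_R}|\nabla P_t\phi|=o(e^{-\gamma t})$ for every $\phi\in\mathcal N$ and every $R$.*

*Proof.* We complexify $\mathsf H$. For $t\le1$, (14) gives

$$\int k_t(x,y)^2e^{2|y|}\,dy\le C_te^{2|\theta_tx|}.$$

The right side is integrable against $e^{-2|x|}dx$, so $P_t$ is Hilbert–Schmidt. The same bound gives $|P_t\phi(x)|\le Ce^{|x|}\|\phi\|_{\mathsf H}$ for $t\in[1/2,1]$.

The Bismut–Elworthy–Li formula gives $|\nabla P_t\psi|\le Ct^{-1/2}(P_t|\psi|^2)^{1/2}$ for $t\le1$. Consequently the operators $P_s$, $s\in[1,2]$, are uniformly bounded on $\mathsf H$ and from $\mathsf H$ to $C^1(\mathbb B_R)$.

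Suppose the spectral radius of $P_1$ modulo constants were zero. The same would hold for $P_t$ with $t=1/k$, $k\in\mathbb N$. Then $1$ would be the only nonzero eigenvalue of $P_t$ on $\mathsf H$, and it would be algebraically simple. Lidskii's trace theorem would give $\operatorname{tr}P_t^2=1$. But restricting to $|x|\le1$ and $|y-x|\le\sqrt t$ in (14) gives

$$\operatorname{tr}P_t^2=\iint k_t(x,y)k_t(y,x)\,dx\,dy\ge ct^{-d/2},$$

a contradiction for large $k$. Thus $\gamma<\infty$, and (a) follows from the spectral radius formula.

Decompose $\mathsf H$ modulo constants as $F\oplus F'$. Here $F$ is the finite-dimensional spectral subspace of $P_1$ for the eigenvalues of modulus $e^{-\gamma}$, and $F'$ is the complementary spectral subspace. Both are invariant under every $P_t$. The bounds on $P_s$ give, for $t\ge1$ and some $\gamma'>\gamma$,

$$\|P_t|_F\|\ge ce^{-\gamma t},\qquad\sup_{\mathbb B_R}|\nabla P_t\phi|\le C_Re^{-\gamma't}\|\phi\|_{\mathsf H}\quad(\phi\in F').$$

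Let $\mathcal N$ consist of the test functions whose projection on $F$ is zero. This proves (c).

Elements of $F$ are $C^1$ functions modulo constants. Since $F$ is finite-dimensional, $\sup_{\mathbb B_{R_0}}|\nabla\cdot|$ is a norm on $F$ for large $R_0$. For small $u$, the expressions $\max_i\sup_{\mathbb B_{R_0}}|\nabla_i^u\cdot|$ are uniformly equivalent to it. By density, choose real test functions $\phi_l$ whose projections span $F$. The preceding display then gives (b).

Finally, comparing (b) with (2) shows that $\gamma\ge\rho$. □

## References

[AJLR18] R. Assaraf, B. Jourdain, T. Lelièvre, and R. Roux. "Computation of sensitivities for the invariant measure of a parameter dependent diffusion". In: *Stochastics and Partial Differential Equations: Analysis and Computations* 6 (2018), pp. 125–183. arXiv: 1509.01348.

[Arn84] L. Arnold. "A formula connecting sample and moment stability of linear stochastic systems". In: *SIAM Journal on Applied Mathematics* 44 (1984), pp. 793–802.

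[BBP22] J. Bedrossian, A. Blumenthal, and S. Punshon-Smith. "A regularity method for lower bounds on the Lyapunov exponent for stochastic differential equations". In: *Inventiones Mathematicae* 227 (2022), pp. 429–516.

[BS88] P. H. Baxendale and D. W. Stroock. "Large deviations and stochastic flows of diffeomorphisms". In: *Probability Theory and Related Fields* 80 (1988), pp. 169–215.

[CE23] D. Chemnitz and M. Engel. "Positive Lyapunov exponent in the Hopf normal form with additive noise". In: *Communications in Mathematical Physics* 402 (2023), pp. 1807–1843.

[DES24] S. Darshan, A. Eberle, and G. Stoltz. "Sticky coupling as a control variate for sensitivity analysis". 2024. arXiv: 2409.15500.

[DFL26] H. Dai, X. Fan, and J. Lu. "Self-normalized Cramér-type moderate deviation of stochastic gradient Langevin dynamics". In: *Journal of Applied Probability* 63.3 (2026), pp. 1034–1061. arXiv: 2410.22047.

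[EL94] K. D. Elworthy and X.-M. Li. "Formulae for the derivatives of heat semigroups". In: *Journal of Functional Analysis* 125.1 (1994), pp. 252–286.

[Fen09] D.-J. Feng. "Lyapunov exponents for products of matrices and multifractal analysis. Part II: General matrices". In: *Israel Journal of Mathematics* 170 (2009), pp. 355–394.

[FG21] W. Fang and M. B. Giles. "Importance sampling for pathwise sensitivity of stochastic chaotic systems". In: *SIAM/ASA Journal on Uncertainty Quantification* 9 (2021), pp. 1217–1241.

[GY92] P. Glasserman and D. D. Yao. "Some guidelines and guarantees for common random numbers". In: *Management Science* 38 (1992), pp. 884–908.

[HM11] M. Hairer and J. C. Mattingly. "Yet another look at Harris' ergodic theorem for Markov chains". In: *Seminar on Stochastic Analysis, Random Fields and Applications VI*. Birkhäuser, 2011, pp. 109–117.

[LP94] P. L'Ecuyer and G. Perron. "On the convergence rates of IPA and FDC derivative estimators". In: *Operations Research* 42 (1994), pp. 643–656.

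[MPZ21] S. Menozzi, A. Pesce, and X. Zhang. "Density and gradient estimates for non degenerate Brownian SDEs with unbounded measurable drift". In: *Journal of Differential Equations* 272 (2021), pp. 330–369.

[Sun26] Z. Sun. "Moderate deviations for stochastic gradient Langevin averages with a computed Poisson normalizer". 2026. hexagon:2611.01077v1.

[TT90] D. Talay and L. Tubaro. "Expansion of the global error for numerical schemes solving stochastic differential equations". In: *Stochastic Analysis and Applications* 8 (1990), pp. 483–509.
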